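\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dkl}{\mathsf D_{k,\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cut}{cut}
\numberwithin{equation}{section}

\title{Preprocessing Beats the Kikuchi Hierarchy\\ for Refuting Random $k$XOR}
\author{Claude}
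\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $m=n^{k/2}/\ell^{k/2-1}$ clauses, the Kikuchi hierarchy strongly refutes random $k$XOR in time $n^{O(\ell)}$. An instance consists of a hypergraph and a vector of signs, and we ask how much of this cost is due to the signs. As a polynomial in the signs, the Kikuchi trace certificate has degree of order $\ell\log n$, while the known obstruction stops at order $\ell$.

We show that the logarithm can be dropped. Fix $k\ge3$ and $\eps,\delta\in(0,1)$, and let $\log n\le\ell\le n^{1-\delta}$. With high probability over the hypergraph, there is a nonnegative polynomial in the signs, of degree $O(\ell)$ and with $2^{O(\ell)}$ terms, that separates two cases. It is at least $1$ on \emph{every} sign vector for which some assignment has advantage $\eps$. It is at most $2^{-\ell}$ on \emph{every} sign vector for which no assignment has absolute advantage above a smaller constant. No polynomial refuter has degree $o(\ell)$ or $2^{o(\ell)}$ terms. Thus, after the hypergraph is preprocessed once in time $n^{O(\ell)}$, strong refutation takes time $2^{O(\ell)}$, which is polynomial at $m=n^{k/2}/(\log n)^{k/2-1}$. It also follows that every constant fraction of the clauses contains an even cover of size $O(\ell)$.

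The proof is a sparse counting lemma for subgraphs of growing size, with exponentially small error, that holds for all signs at once.
\end{abstract}

\section{Introduction}

A random constraint satisfaction problem comes in two parts. A hypergraph says which variables each clause involves, and a vector of signs says what the clause demands of them. Refutation algorithms read both parts together, so their running time does not reveal which one is expensive. The distinction matters whenever one sparse matrix is used with many right-hand sides, as in coding theory and cryptography.

For $k$XOR, the cost of reading both parts is now well understood. At the scale
\begin{equation}\label{eq:scale}
 m\asymp\Dkl:=\frac{n^{k/2}}{\ell^{k/2-1}},
\end{equation}
Schmidhuber and Hastings~\cite{SH} give a strong refutation in time $n^{O(\ell)}$ from a normalized Kikuchi matrix, with no logarithmic loss in $m$. Zhu, Ren, and Liu~\cite{ZRL} show that the sum-of-squares degree is $\Theta(\ell)$, so the standard semidefinite program has size $n^{\Theta(\ell)}$ when $\ell\le n^{1-\delta}$.

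The lower bounds of~\cite{SH} use a measure that separates the two parts. The \emph{sign degree} of a statistic is its degree in the signs, when its coefficients may depend arbitrarily on the hypergraph. They prove that bounded refuters need sign degree $\Omega(\ell)$, and note that this is not a converse for their certificate, which is a matrix norm. Replacing the norm by a trace gives a polynomial, but one of degree $\Theta(\ell\log n)$. This suggests a question:
\begin{quote}
\emph{What is the sign degree of strong refutation?}
\end{quote}
The gap between $\ell$ and $\ell\log n$ is the gap between $2^{O(\ell)}$ and $n^{O(\ell)}$ terms. We show that the answer is $\Theta(\ell)$, for fixed advantage and $\log n\le\ell\le n^{1-\delta}$. The factor $\log n$ in the Kikuchi exponent can therefore be paid once per hypergraph.

\subsection{The obstruction, and the way around it}

Two polynomials come to mind. The first is the trace of a power of the Kikuchi matrix. It is sound on every input. But one large eigenvalue must outweigh $\binom n\ell$ small ones, and this forces a power of order $\ell\log n$.

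The second is the signed count of even covers of size $t=O(\ell)$. (An \emph{even cover} is a nonempty set of clauses in which each variable occurs an even number of times.) This count has the right degree, and it responds to an assignment planted with independent noise. The difficulty is soundness. A refuter must respond to all of the exponentially many noise patterns, including patterns chosen after seeing the hypergraph. The signal is an exponentially small fraction of the unsigned count, so an adversary needs only a slight cancellation to hide it. Second-moment bounds are far too weak for a union bound over these patterns.

We show that the adversary cannot cancel this count together with a few related ones. Every sign vector has a \emph{dense model}, a bounded function on all $k$-tuples. In the dense model the count is an even moment of a Gaussian polynomial, so it cannot cancel. To return to the sparse instance, we use the contraction principle for Rademacher averages in place of a union bound. It removes the adversary from one group of clauses at a time, at constant cost per group.

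\subsection{Contributions}

All results assume fixed $k\ge3$, fixed advantage, and $\log n\le\ell\le n^{1-\delta}$. They hold with high probability over the hypergraph.
\begin{enumerate}
\item \emph{The sign degree of refutation (Theorems~\ref{thm:main} and~\ref{thm:lower}).} At the scale \eqref{eq:scale}, the least degree of a refuter is $\Theta(\ell)$ and its least number of terms is $2^{\Theta(\ell)}$.
\item \emph{Faster refutation after preprocessing (Corollary~\ref{cor:prep}).} Each sign vector is handled in time $2^{O(\ell)}$. The same holds for every fixed predicate with random literals.
\item \emph{No quiet planting (Corollary~\ref{cor:indep}).} Every $O(\ell)$-wise uniform distribution of signs gives highly unsatisfiable instances, even if it is tailored to the hypergraph.
\item \emph{Resilience of short even covers (Corollary~\ref{cor:covers}).} Every constant fraction of the clauses contains an even cover of size $O(\ell)$.
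\end{enumerate}

\subsection{Related work}

\paragraph{Refutation.}
Strong refutation takes polynomial time near $m=n^{k/2}$~\cite{AOW}. The trade-off below this density was found in~\cite{RRS}, recast through the Kikuchi matrices of~\cite{WEM,Hastings}, and sharpened in~\cite{GKM,HKM,SH,ZRL}. These analyses use trace powers of order $\ell\log n$ at the levels considered here. They therefore tolerate limited independence of that order, as exploited for arbitrary hypergraphs in~\cite{GLY}. Kothari, Lin, and Manohar~\cite{KLM} beat sum-of-squares by a logarithmic factor in the exponent for semirandom linear systems of unbounded arity, by different methods.

\paragraph{Preprocessing.}
The closest precedent is the witness of Feige, Kim, and Ofek~\cite{FKO}, which uses short even covers of a random hypergraph to rule out \emph{nearly} satisfying assignments. It does not give strong refutation. Feige and Jozeph~\cite{FJ} formalized preprocessing of the hypergraph, with arbitrary signs, and named that witness as their only evidence that preprocessing helps for constraint satisfaction.

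\paragraph{Low-degree polynomials.}
Low-degree refutation and its duality with quiet planting were introduced by Kothari, Vempala, Wein, and Xu~\cite{KVWX}. Sums over regular graphs are known statistics for detection under independent noise~\cite{KMW,Mao}. The new point here is their behavior on every sign vector.

\paragraph{Even covers and transference.}
The hypergraph Moore bound~\cite{SHmoore,BKNPRW} gives an even cover of size $O(\ell\log n)$ in every hypergraph at the scale \eqref{eq:scale}. We remove the logarithm for dense subfamilies of a random hypergraph. This is a transference statement in the spirit of~\cite{CG,Schacht}, which treat configurations of fixed size. We borrow the minimax proof of the dense model theorem from~\cite{Gowers,RTTV}. Symmetrization is used in a related way for random submatrices in~\cite{RV}. The lift in Section~\ref{sec:lift} adapts the Kikuchi construction.

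\subsection{How to read this paper}

Section~\ref{sec:results} states the results and Section~\ref{sec:overview} outlines the proof. After the tools of Section~\ref{sec:prelim}, Section~\ref{sec:dense} treats the dense model, and Sections~\ref{sec:random} and~\ref{sec:count} prove the counting lemma. Section~\ref{sec:poly} assembles the polynomial. Section~\ref{sec:lower} proves the lower bound and the corollaries.

\section{Model and main results}\label{sec:results}

The \emph{supports} $F_1,\dots,F_m$ are independent uniform $k$-subsets of $[n]$. For signs $y\in\{\pm1\}^m$ and an assignment $x\in\{\pm1\}^n$, put
\[
 V_y(x):=\frac1m\sum_{a=1}^m y_ax^{F_a},\qquad x^F:=\prod_{i\in F}x_i,\qquad \opt(y):=\max_x|V_y(x)|.
\]

\begin{definition}[Refuter]
Fix the supports. An \emph{$\eps$-refuter} is a multilinear polynomial $p(y)$ that is nonnegative on $\{\pm1\}^m$ and satisfies $p(y)\ge1$ whenever $\opt(y)\ge\eps$. Its \emph{error} is $\E_yp(y)$ for uniform $y$.
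\end{definition}

The inequality $p(y)<1$ certifies $\opt(y)<\eps$. For uniform signs, it fails with probability at most the error. Throughout, $k\ge3$ and $\eps,\delta\in(0,1)$ are fixed, logarithms are natural, and
\begin{equation}\label{eq:range}
 \log n\le\ell\le n^{1-\delta}.
\end{equation}

\begin{theorem}[A refuter of degree $O(\ell)$]\label{thm:main}
There are constants $C_0,\eps'>0$, depending on $k,\eps,\delta$, such that for $\ell$ in the range \eqref{eq:range} and $m\ge\Dkl$, with probability $1-o(1)$ over the supports there is an $\eps$-refuter $p$ with the following properties.
\begin{enumerate}
\item It has degree at most $C_0\ell$ and at most $2^{C_0\ell}m$ monomials. The absolute values of its coefficients sum to at most $2^{C_0\ell}$.
\item For every $y$ with $\opt(y)\le\eps'$, we have $p(y)\le2^{-\ell}$.
\item Its error is at most $2^{1-\ell}$.
\end{enumerate}
A randomized algorithm computes such a $p$ from the supports in time $m^{O(\ell)}$, with probability $1-o(1)$ over the supports and its coins.
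\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $m=\lceil\Dkl\rceil$ with $\ell$ as in \eqref{eq:range}. There is $c_0=c_0(k,\eps)>0$ such that, with probability $1-o(1)$, every $\eps$-refuter of error at most $1/2$ has degree at least $c_0\ell$ and at least $2^{c_0\ell}$ monomials.
\end{theorem}

In the corollaries, $m=\lceil\Dkl\rceil$, the level satisfies \eqref{eq:range}, and each conclusion holds with probability $1-o(1)$ over the supports and the preprocessing.

\begin{corollary}[Preprocessing]\label{cor:prep}
After preprocessing the supports in time $n^{O(\ell)}$, one can distinguish $\opt(y)\ge\eps$ from $\opt(y)\le\eps'$, for every $y$, in time $2^{O(\ell)}$.

Likewise, fix a Boolean predicate of arity $k$, applied to uniform tuples of distinct variables. After preprocessing the tuples, an algorithm running in time $2^{O(\ell)}$ accepts a $1-o(1)$ fraction of the literal patterns. It accepts a pattern only if every assignment has value within $\eps$ of the mean of the predicate.
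\end{corollary}

For example, random 3SAT with $n^{3/2}/\sqrt{\log n}$ clauses is strongly refuted by polynomial-size circuits that depend only on the factor graph.

\begin{corollary}[Limited independence]\label{cor:indep}
Every distribution on signs that is $C_0\ell$-wise uniform, or $2^{-(C_0+1)\ell}$-biased, satisfies $\bbP\{\opt(y)\ge\eps\}\le2^{2-\ell}$. The distribution may depend on the supports.
\end{corollary}

\begin{corollary}[Even covers]\label{cor:covers}
Every set of at least $\eps m$ clauses contains an even cover of size $O_{k,\eps,\delta}(\ell)$.
\end{corollary}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & Previous bound & This work & Converse\\
\midrule
Degree of a refuter & $O(\ell\log n)$~\cite{SH} & $O(\ell)$ & $\Omega(\ell)$\\
Time per sign vector & $n^{O(\ell)}$~\cite{SH} & $2^{O(\ell)}$, after preprocessing & $2^{\Omega(\ell)}$ monomials\\
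Even cover in any $\eps m$ clauses & $O(\ell\log n)$~\cite{SHmoore,BKNPRW} & $O(\ell)$ & $\Omega(\ell)$\\
\bottomrule
\end{tabular}
\caption{Bounds for a random hypergraph with $\lceil\Dkl\rceil$ clauses, at fixed $k,\eps,\delta$. The previous bound in the last row holds for all hypergraphs.}
\end{table}

\begin{remark}[Scope]
The guarantee covers all signs for most supports. The preprocessing does not verify that the supports are typical. Setting $p\equiv1$ on the exceptional supports gives a statistic of sign degree $O(\ell)$ that is sound on every input, but this is an existence statement. We do not improve the time to refute a single instance from scratch. Finally, $p$ is not bounded above by $1$, so it lies outside the class of~\cite[Theorem~11.12]{SH}. Theorem~\ref{thm:lower} is the converse for our class.
\end{remark}

\section{Overview of the proofs}\label{sec:overview}

\paragraph{Counting covers through wirings.}
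Let $t$ be a large constant multiple of $\ell$. A typical even cover of size $t$ is a $k$-regular graph whose nodes are clauses and whose edges are variables. We call such a graph a \emph{wiring}. Averaging over wirings gives a multilinear form $P(f_1,\dots,f_t)$, with one function on $[n]^k$ at each node. Placing the signed instance $Y$ at every node gives the signed count of covers.

Our polynomial also allows up to $J=O(t/\log n)$ nodes to hold arbitrary tuples, and sums the squares of the resulting counts. This costs a factor $n^{kJ}=2^{O(t)}$, which we can afford.

\paragraph{The dense model.}
Every $Y$ has a bounded model $\varphi$ that nearly agrees with it on all products of one-variable functions. If $\opt(y)\ge\eps$, Wick's formula gives $P(\varphi,\dots,\varphi)\ge(c\eps)^t$. Wirings with poor expansion cannot be controlled in the sparse instance, so we remove them by inclusion--exclusion and show that the bound survives.

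\paragraph{The counting lemma.}
Write $\varphi=Y+\chi$ and expand node by node, stopping once $J$ factors of $\chi$ have appeared. Terms with fewer than $J$ such factors are controlled by our polynomial. It remains to show that a term with $J$ factors of $\chi$ is at most $\theta^t$, for an arbitrarily small constant $\theta$ and all signs.

Give each other node its own group of clauses. Contraction replaces the adversarial signs in a group either by random signs or by an adversarial bounded function on all of $[n]^k$. If few nodes receive random signs, many $\chi$-nodes see only bounded neighbors, and each of them contributes a negative power of $n$.

If many nodes receive random signs, we must show that bounded functions cannot exploit those signs. When few edges join the two kinds of nodes, Cauchy--Schwarz suffices. Otherwise we divide the bounded nodes between the rows and the columns of a matrix, pad both sides with spectators, and apply the noncommutative Khintchine inequality. A combinatorial lemma finds a suitable division for every expanding wiring.

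\section{Preliminaries}\label{sec:prelim}

\subsection{Tuples and parameters}

It is convenient to draw the supports uniformly from $\Omega:=[n]^k$. Order each $k$-set at random. Then, with the probability (at most $k^2/n$) that a uniform tuple has a repeated entry, replace it by a uniform tuple with a repeated entry. The results are independent and uniform in $\Omega$. With probability $1-o(1)$ only $o(m)$ clauses change, so every $\opt(y)$ changes by $o(1)$. After halving $\eps$ and $\eps'$, it suffices to prove Theorem~\ref{thm:main} for tuples.

In Sections~\ref{sec:prelim}--\ref{sec:poly}, $n$ is large, $t$ is even, $\Lambda\ge1$ is a constant, and
\begin{equation}\label{eq:standing}
 t\ge\log n,\qquad \nu:=n/t\ge n^{\delta/2},\qquad g:=\lceil\Lambda\nu^{k/2}\rceil,\qquad m\ge2tg,\qquad \tau:=\nu^{-1/8}.
\end{equation}
Constants $C,c$ without subscripts depend only on $k$.

For functions on $\Omega$, let $\ip fh:=\E_{v\in\Omega}f(v)h(v)$. The point mass $\Delta_v:=n^k\1_{\{v\}}$ satisfies $\ip{\Delta_v}h=h(v)$. A function is \emph{bounded} if it takes values in $[-1,1]$. A \emph{product test} is a function $u(v)=u_1(v^1)\cdots u_k(v^k)$ with each $u_j$ bounded.

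\subsection{Wirings}

A \emph{wiring} $\Gamma$ is a perfect matching of the \emph{slots} $[t]\times[k]$, viewed as a $k$-regular multigraph on the \emph{nodes} $[t]$. For $X\subseteq[t]$, let $\Gamma[X]$ be the set of edges inside $X$, and put $e(X):=|\Gamma[X]|$ and $\cut(X):=k|X|-2e(X)$. We will use $(2h-1)!!\ge(2h/3)^h$. It implies that, for uniform $\Gamma$ and any set $H$ of $h$ disjoint pairs of slots,
\begin{equation}\label{eq:pairs}
 (kt)^{-h}\le\bbP\{H\subseteq\Gamma\}\le(3/(kt))^h.
\end{equation}

Label each edge of $\Gamma$ by an independent uniform element of $[n]$. Node $i$ then sees a tuple $v_i\in\Omega$, and we set $\hom_\Gamma(f_1,\dots,f_t):=\E\prod_if_i(v_i)$. Conversely, tuples $v_1,\dots,v_t$ label the slots, and a matching \emph{fits} them if matched slots have equal labels. For a family $\cT$ of wirings, define
\begin{align*}
 \omega_\cT(v_1,\dots,v_t)&:=n^{kt/2}\,\bbP_\Gamma\{\Gamma\in\cT\text{ and }\Gamma\text{ fits}\},\\
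 P_\cT(f_1,\dots,f_t)&:=\E_\Gamma\bigl[\1_{\Gamma\in\cT}\hom_\Gamma(f_1,\dots,f_t)\bigr]
 =\E_{v\in\Omega^t}\,\omega_\cT(v)\prod_if_i(v_i).
\end{align*}
Note that $0\le\omega_\cT\le n^{kt/2}$ and $\E\omega_\cT\le1$. We write $f_X$ for the arguments at the nodes of $X$.

\begin{lemma}[Second moments]\label{lem:second}
Let $h\le kt/2$.
\begin{enumerate}
\item Give $2h$ slots independent uniform labels, and let $\pi$ be $n^h$ times the probability that a uniform perfect matching of these slots fits. Then $\E\pi^2\le C^t\nu^h$.
\item If $e(X)\le h$ for all $\Gamma\in\cT$, then $\E\bigl(\E[\omega_\cT\mid v_X]\bigr)^2\le C^t\nu^h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two matchings whose union has $j$ cycles both fit with probability $n^{j-2h}$. Summing $n^j$ over the second matching gives $n(n+2)\cdots(n+2h-2)\le(2n)^h$. Hence
\[
 \E\pi^2\le(2n)^h/(2h-1)!!\le\nu^h(3t/h)^h\le\nu^h\exp(3t).
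\]
For (2), we have $\E[\omega_\cT\mid v_X]=\E_\Gamma[\1_{\Gamma\in\cT}\,n^{e(X)}\1\{\Gamma[X]\text{ fits}\}]$. Given the set of slots covered by $\Gamma[X]$, the matching $\Gamma[X]$ is uniform on that set. Apply (1) and Minkowski's inequality.
\end{proof}

\subsection{Contraction and dense models}

Let $\sigma_a$ denote independent uniform signs. For a set $G$ of clauses, put
\[
 Y_G:=\frac1{|G|}\sum_{a\in G}y_a\Delta_{F_a},\qquad W_G:=\frac1{|G|}\sum_{a\in G}\sigma_a\Delta_{F_a}.
\]
Let $\Phi$ range over a uniformly bounded class of functions on $\Omega$, independent of the supports in $G$. Symmetrization and the contraction principle~\cite[Lemma~6.3, and Theorem~4.12 with its proof]{LT} give
\begin{equation}\label{eq:LT}
 \E\sup_\Phi\Bigl(\frac1{|G|}\sum_{a\in G}|\Phi(F_a)|-\E_v|\Phi(v)|\Bigr)\le2\,\E\sup_\Phi\ip{W_G}\Phi.
\end{equation}
The first average equals $\sup_y|\ip{Y_G}\Phi|$, and the second equals $\sup_\psi|\ip\psi\Phi|$ over bounded $\psi$. Therefore
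\begin{equation}\label{eq:contract}
 \E\sup_{\Phi,y}|\ip{Y_G}\Phi|\le\sup_{\Phi,\psi}|\ip\psi\Phi|+2\,\E\sup_\Phi|\ip{W_G}\Phi|.
\end{equation}

A bounded $\varphi$ is a \emph{$\tau$-model} for $Y_G$ if $|\ip{Y_G-\varphi}u|\le\tau$ for all product tests $u$. By multilinearity, it is enough to check the at most $2^{kn}$ tests with $\pm1$ factors. A $\tau$-model for $y$ means one for $Y_{[m]}$.

\begin{lemma}[Dense models]\label{lem:model}
With probability $1-o(1)$, every $y$ has a $\tau$-model.
\end{lemma}
\begin{proof}
Let $\Phi$ range over the convex hull of the product tests, a symmetric set. By the minimax theorem,
\[
 \min_\varphi\max_\Phi\ip{Y_{[m]}-\varphi}\Phi=\max_\Phi\bigl(\ip{Y_{[m]}}\Phi-\E_v|\Phi|\bigr)\le\max_\Phi\Bigl(\frac1m\sum_a|\Phi(F_a)|-\E_v|\Phi|\Bigr).
\]
The right side is nonnegative and does not depend on $y$. By \eqref{eq:LT} and the sub-Gaussian maximal inequality over $2^{kn}$ extreme points, its mean is at most $C\sqrt{n/m}\le C\nu^{-1/4}$. Apply Markov's inequality.
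\end{proof}

\subsection{Iterated Khintchine inequality}

Let $Z^a$ be matrices indexed by $a=(a_1,\dots,a_r)\in G_1\times\dots\times G_r$, with the $G_i$ disjoint. For $B\subseteq[r]$, the \emph{flattening} $Z^{[B]}$ is the block matrix with block $Z^a$ in block row $a_B$ and block column $a_{[r]\setminus B}$. Applying the noncommutative Khintchine inequality $r$ times gives the following bound~\cite{HP,BLNvH}. For even $q\ge2$ and the Schatten $q$-norm,
\begin{equation}\label{eq:nck}
 \Bigl(\E\Bigl\|\sum_a\sigma_{a_1}\cdots\sigma_{a_r}Z^a\Bigr\|_q^q\Bigr)^{1/q}\le(C\sqrt q)^r\max_B\|Z^{[B]}\|_q.
\end{equation}

\section{Good wirings: positivity in the dense model}\label{sec:dense}

\begin{definition}[Good wirings]
Given $\alpha\in(0,1)$ and an integer $s_*\ge1$, put $\beta:=\alpha/8$ and $R:=\lceil128k^2/(\alpha\beta)\rceil$. A cycle is \emph{short} if its length is at most $2R+1$. Loops and double edges count as cycles. A wiring is \emph{good} if
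\begin{enumerate}
\item[(G1)] $\cut(X)>\beta|X|$ for every nonempty $X$ with $|X|\le\alpha t$, and
\item[(G2)] fewer than $s_*$ nodes lie on short cycles.
\end{enumerate}
Let $\cG$ be the family of good wirings, and write $P:=P_\cG$ and $\omega:=\omega_\cG$.
\end{definition}

Goodness is a property of the unlabeled multigraph. Hence $\omega$ is unchanged when we permute its arguments, or the entries of any one argument.

Call a set of nodes \emph{scattered} if its nodes are pairwise at distance at least $3$ and lie on no short cycle. A ball of radius $2$ has at most $k^2+1$ nodes. So, in a good wiring,
\begin{equation}\label{eq:scatter}
 \text{every }X\text{ with }|X|\ge2s_*\text{ contains a scattered set of size }\lfloor|X|/(3k^2)\rfloor.
\end{equation}

\begin{proposition}[Positivity]\label{prop:pos}
For every $\rho\in(0,1]$ there are $\alpha$ and $s_*$, depending on $k$ and $\rho$, with the following property. If $\varphi$ is bounded and $|\E_v\varphi(v)x^v|\ge\rho$ for some $x\in\{\pm1\}^n$, then $P(\varphi,\dots,\varphi)\ge(c\rho)^t$.
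\end{proposition}
\begin{proof}
\emph{All wirings.} Let $z$ be a standard Gaussian vector in $\mathbb R^n$, and put $f(z):=n^{-k/2}\sum_v\varphi(v)z_{v^1}\cdots z_{v^k}$. Abbreviate $\hom_\Gamma(\varphi,\dots,\varphi)$ to $\hom_\Gamma$. As $t$ is even, Wick's formula gives $\sum_\Gamma\hom_\Gamma=\|f\|_t^t$.

The conditional expectation of $f$ given $z_0:=z\cdot x/\sqrt n$ is a polynomial of degree $k$ in $z_0$, with leading coefficient at least $\rho$ in absolute value. At least half of $[0,\sqrt t]$ is at distance $\ge\sqrt t/(4k)$ from all its roots. This set has Gaussian measure at least $\exp(-t)$. By Jensen's inequality,
\begin{equation}\label{eq:fnorm}
 \|f\|_t\ge c\rho\,t^{k/2}.
\end{equation}
There are at most $(kt)^{kt/2}$ wirings, so it suffices to prove $\sum_{\Gamma\in\cG}\hom_\Gamma\ge\frac12\|f\|_t^t$.

\emph{The sieve.} An \emph{obstacle of type I} is an inclusion-minimal set violating (G1). An \emph{obstacle of type II} is a set $X$ of at least $s_*$ nodes, each lying on a short cycle inside $X$. A wiring is good exactly when it has no obstacle. Put
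\[
 \kappa(X):=\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}\1\{X'\text{ contains no obstacle}\}.
\]
Then $\sum_X\kappa(X)=\1_{\Gamma\in\cG}$, $\kappa(\varnothing)=1$, and $|\kappa(X)|\le2^{|X|}$. Also, $\kappa(X)$ depends only on $\Gamma[X]$, and it vanishes unless $X$ is a union of obstacles.

Fix $X$ of size $s\ge1$ and a partial matching $H$ of its slots, with $h$ edges and $b=ks-2h$ free slots. Wick's formula gives
\[
 \sum_{\Gamma:\,\Gamma[X]=H}\hom_\Gamma=\E[f_H\,f^{t-s}].
\]
Here $f_H$ is the Wick-ordered polynomial of degree $b$ obtained by contracting $s$ copies of $n^{-k/2}\varphi$ along $H$. Its coefficient tensor has entries at most $n^{-b/2}$ in absolute value, so $\|f_H\|_2\le\sqrt{b!}$. Gaussian hypercontractivity~\cite[Theorem~5.10]{Janson} gives $\|f_H\|_{t/s}\le(t/s)^{b/2}\sqrt{b!}\le(kt)^{b/2}$. By H\"older's inequality, \eqref{eq:fnorm}, and \eqref{eq:pairs},
\begin{equation}\label{eq:relative}
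 |\E[f_Hf^{t-s}]|\le(kt)^{b/2}\|f\|_t^{t-s}\le\|f\|_t^t\,(C/\rho)^s\,\bbP\{H\subseteq\Gamma\}.
\end{equation}

Let $\cA(\beta')$ consist of the sets $X$ that have a chain $\varnothing=X_0\subseteq\dots\subseteq X_j=X$ with $|X_i\setminus X_{i-1}|\le\alpha t$ and $\cut(X_i)\le\beta'|X|$ for all $i$. Let $\cB$ consist of $\varnothing$ and the obstacles of type II. Both families can only grow when edges are added.

The function $\beta|X|-\cut(X)$ is supermodular. It is nonnegative on an obstacle of type I and nonpositive on its proper subsets. Hence adding such an obstacle to a set never decreases it, and every union of type I obstacles lies in $\cA(\beta)$.

Now sum \eqref{eq:relative} over $X$ and $H$. For a given $\Gamma$, there are at most $2^{ks}$ choices of $H\subseteq\Gamma[X]$. For some $\lambda=\lambda(k,\rho)\ge1$ we obtain
\[
 \Bigl|\sum_{\Gamma\in\cG}\hom_\Gamma-\|f\|_t^t\Bigr|\le\|f\|_t^t\;\E_\Gamma\Bigl[\sum_{X\in\cA(\beta)}\lambda^{|X|}\sum_{X'\in\cB}\lambda^{|X'|}-1\Bigr].
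\]
The union of two members of $\cA(\beta)$ lies in $\cA(2\beta)$, and $\cB$ is closed under unions. A set $X$ is the union of at most $3^{|X|}$ pairs of sets. By Cauchy--Schwarz, it remains to prove
\begin{equation}\label{eq:sieve}
 \E\sum_{X\in\cA(2\beta)}(3\lambda^2)^{|X|}\le\tfrac32,\qquad \E\sum_{X\in\cB}(3\lambda^2)^{|X|}\le\tfrac32.
\end{equation}

\emph{The first sum.} Let $X\in\cA(2\beta)$ have size $s\ge1$, and put $\eta:=\min\{s/t,\alpha\}$. Coarsening the chain divides $X$ into at most $1/\alpha$ parts, each of size between $\eta t$ and $3\eta t$. The cuts of the parts sum to at most $4\beta s/\alpha=s/2$. So at least $h:=\lceil5s/4\rceil$ edges lie inside parts.

There are at most $(C/\eta)^s$ choices of the parts, and at most $2^{ks}(3k\eta t)^h$ choices of $h$ pairs of slots inside them. By \eqref{eq:pairs}, the expected number of such $X$ is at most $C^s\eta^{h-s}\le(C\alpha^{1/4})^s$. The first bound in \eqref{eq:sieve} follows for small $\alpha$. This choice fixes $\beta$ and $R$.

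\emph{The second sum.} In a nonempty $X\in\cB$, take a maximal family of node-disjoint short cycles, say $j$ of them. Then $X$ lies within distance $R$ of these cycles. That neighborhood has at most $R'j$ nodes, where $R':=(2R+1)k^{R+1}$, so $j\ge s_*/R'$. By \eqref{eq:pairs}, the expected number of families of $j$ disjoint short cycles is at most $C_R^j/j!$. The second sum is therefore at most
\[
 1+\sum_{j\ge s_*/R'}\bigl((6\lambda^2)^{R'}C_R\bigr)^j/j!,
\]
which is at most $3/2$ for large $s_*$.
\end{proof}

From now on, $\alpha$ and $s_*$ are those given by $\rho=\eps/2$.

\section{Random signs against bounded functions}\label{sec:random}

Partition the nodes as $[t]=N\sqcup D$. Each $i\in N$ has its own group $G_i$ of $g$ clauses and holds $W_i:=W_{G_i}$. Each $i\in D$ holds a bounded function $\psi_i$, which may be chosen after seeing all supports and signs.

\begin{proposition}\label{prop:random}
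For every $\theta>0$ there are constants $K_0,\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$ and $|N|\ge K_0t/\log\nu$, then for every $\cT\subseteq\cG$,
\[
 \E\sup_\psi|P_\cT(W_N,\psi_D)|\le\theta^t.
\]
\end{proposition}

\subsection{Dividing the bounded nodes}

\begin{lemma}\label{lem:split}
There is $C_1=C_1(k,\alpha,s_*)$ with the following property. Let $\Gamma$ be good, and let $r\ge32/\alpha$ be an integer with $\cut(N)\ge C_1r$. Then there are a partition $D=S\sqcup T$ and a set $A\subseteq N$ of size $r$ such that
\begin{equation}\label{eq:split}
 \cut(X)\ge k|X\cap A|+\tfrac12|X\cap D|-\tfrac r{16}\qquad\text{whenever }X\cap S=\varnothing\text{ or }X\cap T=\varnothing.
\end{equation}
\end{lemma}
\begin{proof}
\emph{The partition.} By (G1), $\Gamma$ has at most $1/\alpha$ components. In each, pair up all but at most one of the nodes of $D$ by edge-disjoint paths. (A pairing of least total length in a spanning tree has this property.) Put one end of each path in $S$ and the other in $T$, and place the unpaired nodes arbitrarily.

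Call $X$ \emph{one-sided} if it misses $S$ or misses $T$. Every paired node in a one-sided $X$ has a path that leaves $X$, so
\begin{equation}\label{eq:paths}
 |X\cap D|\le\cut(X)+1/\alpha.
\end{equation}
If $\cut(X)\ge2kr$, this already gives \eqref{eq:split} for every $A$ of size $r$. Call the remaining one-sided sets \emph{cheap}.

\emph{The set $A$.} Start with $M=\varnothing$. While some cheap set has more than $\alpha t$ nodes outside $M$, add it to $M$. There are at most $1/\alpha$ steps. Hence $\cut(M)\le2kr/\alpha$, and $|M\cap D|=O(r)$ by \eqref{eq:paths}. The implied constants here depend on $k,\alpha,s_*$.

At most $k|M\cap D|+\cut(M)$ edges between $N$ and $D$ have their $N$-end in $M$. Only $O(r)$ nodes outside $M$ are within distance $R$ of $M$ or of a short cycle. So if $C_1$ is large, we can greedily choose $r$ nodes of $N$ that are at distance more than $R$ from $M$ and from all short cycles, and at distance more than $2R$ from each other. Let $A$ be this set. The balls of radius $R$ around its nodes are disjoint, avoid $M$, and induce trees.

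\emph{Cheap sets.} Let $X$ be cheap. Then $|X\setminus M|\le\alpha t$ and $\cut(X\setminus M)\le\cut(X)+\cut(M)\le4kr/\alpha$. By (G1), $|X\setminus M|\le4kr/(\alpha\beta)$.

For $i\in X\cap A$, consider the component of $i$ in the graph induced on $X$. If it leaves the ball around $i$, that ball contains at least $R$ nodes of $X\setminus M$. This happens for at most $4kr/(\alpha\beta R)\le r/(32k)$ nodes $i$. Otherwise the component is a tree with some number $j$ of nodes, at most $j-1$ of them in $D$. Its cut is $k+(k-2)(j-1)\ge k+j-1$.

Apply \eqref{eq:paths} to what is left of $X$ after removing these trees. Cuts add over components, so
\[
 \cut(X)\ge k|X\cap A|-r/32+|X\cap D|-1/\alpha.\qedhere
\]
\end{proof}

\subsection{The spectator lift}\label{sec:lift}

\begin{lemma}\label{lem:lift}
Fix $S,T,A$ with $|A|=r$, and let every wiring in $\cT$ satisfy \eqref{eq:split}. Then
\[
 \E\sup_\psi|P_\cT(W_N,\psi_D)|\le C^t\nu^{-r/32}.
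\]
\end{lemma}
\begin{proof}
By multilinearity we may take each $\psi_i$ to be $\pm1$-valued. Put $L:=\lceil\nu^{k/2-1/4}\rceil$.

\emph{A bilinear form.} Draw a random object $\zeta$ by making the following choices uniformly and independently. For $i\in N$, choose a clause $a_i\in G_i$ and put $v_i:=F_{a_i}$. For $i\in D$, choose $v_i\in\Omega$, a \emph{short list} of $L-1$ spectators in $\Omega$, and a position in $[L]$. Inserting $v_i$ into the short list at that position gives the \emph{long list}.

The \emph{row} of $\zeta$ consists of the long lists on $S$ and the short lists on $T$. Its \emph{column} consists of the short lists on $S$ and the long lists on $T$. Each is uniformly distributed, over $n_{\rm row}$ and $n_{\rm col}$ values respectively.

Let $\Psi(\text{row})$ be the product of $\psi_i$ over all entries of the $i$th list and all $i\in D$, and define $\Psi'(\text{column})$ in the same way. Each spectator occurs in both products and cancels. With $\omega(\zeta):=\omega_\cT(v_1,\dots,v_t)$, this gives
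\begin{equation}\label{eq:bilinear}
 P_\cT(W_N,\psi_D)=\E_\zeta\Bigl[\omega(\zeta)\prod_{i\in N}\sigma_{a_i}\cdot\Psi(\text{row})\,\Psi'(\text{column})\Bigr].
\end{equation}

\emph{Pruning.} Let $\zeta'$ be an independent copy of $\zeta$, conditioned to have the same row. For $B\subseteq A$, put
\[
 \mu_B(\zeta):=\E_{\zeta'}\bigl[\omega(\zeta')\1\{a'_B=a_B\}\bigr].
\]
This depends only on the row and on $a_B$. Define $\mu'_B$ in the same way with columns.

Let $X$ be the set of nodes of $S$ where $\zeta$ and $\zeta'$ use the same position, together with the nodes of $N$ where they use the same clause. A given $X$ occurs with probability at most
\[
 L^{-|X\cap D|}g^{-|X\cap N|}\le\nu^{-k|X|/2+|X\cap D|/4}.
\]
Given $X$, and averaging over the supports, the tuples of $\zeta$ and $\zeta'$ agree on $X$ and are otherwise independent and uniform. The set $X$ misses $T$, so \eqref{eq:split} gives
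\[
 e(X)\le\tfrac k2|X|-\tfrac k2|X\cap A|-\tfrac14|X\cap D|+\tfrac r{32}
\]
for all wirings in $\cT$. Apply Lemma~\ref{lem:second}(2) and sum over $X\supseteq B$:
\begin{equation}\label{eq:planted}
 \E\,\E_\zeta[\omega(\zeta)\mu_B(\zeta)]\le C^t\nu^{-k|B|/2+r/32}.
\end{equation}
By symmetry the same holds for $\mu'_B$.

Call $\zeta$ \emph{light} if $\mu_B(\zeta)$ and $\mu'_B(\zeta)$ are at most $\nu^{-k|B|/2+r/16}$ for all $B\subseteq A$. This does not depend on the signs $\sigma$. By \eqref{eq:planted} and Markov's inequality, the other $\zeta$ contribute at most $C^t\nu^{-r/32}$ to the expected supremum of \eqref{eq:bilinear}.

\emph{The light part.} The light $\zeta$ contribute at most the operator norm of the matrix
\[
 Z(\mathsf r,\mathsf c):=\sqrt{n_{\rm row}n_{\rm col}}\;\E_\zeta\Bigl[\omega(\zeta)\prod_{i\in N}\sigma_{a_i}\cdot\1\{\zeta\text{ is light, with row }\mathsf r\text{ and column }\mathsf c\}\Bigr].
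\]
Fix the supports and the signs outside the groups of $A$. Then $Z$ has the form in \eqref{eq:nck}. In the flattening indexed by $B$, the absolute row sums and column sums are at most
\[
 \sqrt{n_{\rm col}/n_{\rm row}}\;\nu^{-k|B|/2+r/16}\qquad\text{and}\qquad\sqrt{n_{\rm row}/n_{\rm col}}\;\nu^{-k(r-|B|)/2+r/16}.
\]
By the Schur test, its operator norm is at most $\nu^{-kr/4+r/16}$.

Take $q:=2\lceil L\log n\rceil$. A flattening has at most $n^{2kLt}$ rows, so its Schatten $q$-norm is at most $C^t$ times its operator norm. Now \eqref{eq:nck} yields
\[
 \E\|Z\|\le C^t(L\log n)^{r/2}\nu^{-kr/4+r/16}\le C^t(\log n)^{r/2}\nu^{-r/16}\le C^t\nu^{-r/32}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

Put $s_0:=K_0t/\log\nu$, which is at least $K_0$ by \eqref{eq:standing}. We divide $\cT$ according to $w:=\cut(N)$.

\emph{Wirings with $w>\beta s_0$.} Put $r:=\lfloor\beta s_0/C_1\rfloor$. For large $K_0$, Lemma~\ref{lem:split} applies. Sort the wirings into at most $4^t$ classes according to $(S,T,A)$, and apply Lemma~\ref{lem:lift} to each class. The total is at most
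\[
 C^t\nu^{-r/32}\le C^t\exp\bigl(-\beta K_0t/(64C_1)\bigr).
\]
Fix $K_0$ so that this is at most $\theta^t/2$.

\emph{Wirings with $w\le\beta s_0$.} If there are any, then (G1) and $|N|\ge s_0$ force $|N|>\alpha t$. Sort them according to $H:=\Gamma[D]$, which determines $w$. Given $H\subseteq\Gamma$, the rest of $\Gamma$ is a uniform perfect matching of the other $2h:=k|N|+w$ slots.

Averaging over the labels of $H$ turns $\psi_D$ into a bounded function of the labels $v'\in[n]^w$ of the free slots of $D$. So the class of $H$ contributes at most $\bbP\{H\subseteq\Gamma\}\,\E_{v'}|\xi(v')|$, where
\[
 \xi(v'):=g^{-|N|}\sum_{a\in\prod_{i\in N}G_i}\pi'(F_a,v')\prod_{i\in N}\sigma_{a_i}.
\]
Here $0\le\pi'\le\pi$, with $\pi$ as in Lemma~\ref{lem:second}(1). The sign products are orthonormal, so
\[
 \E\xi^2\le g^{-|N|}C^t\nu^h\le C^t\Lambda^{-\alpha t}\nu^{w/2}\le C^t\Lambda^{-\alpha t}\exp(K_0t/2).
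\]
Also $\sum_H\bbP\{H\subseteq\Gamma\}\le2^{kt/2}$. The total is at most $\theta^t/2$ once $\Lambda$ is large. \qed

\section{The counting lemma}\label{sec:count}

Let $a_1,\dots,a_t$ be uniformly random distinct clauses. Given $y$ and $\varphi$, put
\[
 Y_i:=y_{a_i}\Delta_{F_{a_i}},\qquad\chi_i:=\varphi-Y_i.
\]

\begin{proposition}[Counting lemma]\label{prop:count}
For every $\theta>0$ there are constants $K(\theta),\Lambda(\theta)\ge1$ with the following property. Let $\Lambda\ge\Lambda(\theta)$, and let $[t]=I\sqcup U\sqcup D$ with $|I|\ge K(\theta)t/\log\nu$. Then
\[
 \E\sup\bigl|\E_aP(\chi_I,Y_U,\psi_D)\bigr|\le\theta^t.
\]
The supremum is over all $y$, all $\tau$-models $\varphi$ for $y$, and all bounded $\psi_i$. An empty supremum is zero.
\end{proposition}
\begin{proof}
\emph{Step 1: scatter.} Put $J':=\lfloor|I|/(3k^2)\rfloor$. For large $K(\theta)$, \eqref{eq:scatter} gives each good wiring a scattered set $I'\subseteq I$ of size $J'$. Sort the wirings according to $I'$, and expand $\chi_i=\varphi-Y_i$ for $i\in I\setminus I'$. At the cost of a factor $4^t$, it suffices to bound terms
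\[
 \E_aP_\cT(\chi_{I'},Y_U,\psi_D),
\]
with enlarged $U$ and $D$, where $I'$ is scattered in every wiring of $\cT\subseteq\cG$.

\emph{Step 2: form groups.} Partition $[m]$ at random into groups $G_i$ of size $g$, for $i\in U$, and a remainder $G_0$ of size at least $m/2$. Draw $a_i$ from $G_i$ for $i\in U$, and draw distinct $a_i$ from $G_0$ for $i\in I'$. This does not change the law of these clauses.

Fix $y$ and a $\tau$-model $\varphi$. By Hoeffding's inequality for sampling without replacement, $\varphi$ fails to be a $2\tau$-model for $Y_{G_0}$ with probability at most $2^{kn+1}\exp(-\tau^2m/4)\le\exp(-n)$. Our term never exceeds $2^tn^{kt/2}$, so this event contributes at most $\exp(-n/2)$.

Move the supremum inside the average over partitions. As the supports are i.i.d., we may then fix the partition. It remains to bound
\[
 \E\sup\bigl|\E_{a_{I'}}P_\cT\bigl(\chi_{I'},(Y_{G_i})_{i\in U},\psi_D\bigr)\bigr|.
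\]
The only constraint in this supremum is that $\varphi$ is a $2\tau$-model for $Y_{G_0}$. It does not involve the other groups.

\emph{Step 3: contract.} For $i\in U$, condition on everything outside $G_i$. The expression is $\ip{Y_{G_i}}\Phi$, where $\Phi$ ranges over a class independent of $G_i$. Apply \eqref{eq:contract} to each $i\in U$ in turn. This gives the upper bound
\begin{equation}\label{eq:branches}
 \sum_{N\subseteq U}2^{|N|}\,\E\sup\bigl|\E_{a_{I'}}P_\cT(\chi_{I'},W_N,\psi_{[t]\setminus(I'\cup N)})\bigr|.
\end{equation}

\emph{Step 4: terms with $|N|>J'/2$.} Drop the constraint on $\varphi$ and expand the remaining $\chi_i$. Give the resulting sparse nodes their own groups inside $G_0$, and contract them as in Step 3. We obtain a combination, of total weight at most $C^t$, of the quantities in Proposition~\ref{prop:random}. Each has more than $J'/2$ nodes with random signs. Given any $\theta_0>0$, each is at most $\theta_0^t$ if $K(\theta)$ and $\Lambda$ are large enough.

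\emph{Step 5: terms with $|N|\le J'/2$.} Fix $\Gamma\in\cT$. Since $I'$ is scattered, every other node has at most one edge to $I'$. So the set $I''$ of nodes in $I'$ with no neighbor in $N$ has size at least $J'/2$.

Fix the labels of all edges that do not meet $I''$, and the clauses $a_i$ for $i\in I'\setminus I''$. Each neighbor of $I''$ now holds a bounded function of a single label. Averaging over the remaining labels and clauses gives the factor
\[
 \E\prod_{i\in I''}z_i(a_i),\qquad z_i(a):=\ip\varphi{u^{(i)}}-y_au^{(i)}(F_a),
\]
for some product tests $u^{(i)}$. Each $z_i$ takes values in $[-2,2]$, and its mean on $G_0$ is at most $2\tau$ in absolute value.

To handle distinctness, draw disjoint batches of $\lceil\tau^{-2}\rceil$ unused clauses from $G_0$, one batch after another, and take $a_i$ uniformly from the $i$th batch. At most $\tau|G_0|$ clauses are ever used. So the mean of $z_i$ on the unused clauses stays at most $5\tau$ in absolute value. The $i$th batch mean has conditional standard deviation at most $2\tau$, so its conditional expected absolute value is at most $7\tau$. The factor above is therefore at most $(7\tau)^{J'/2}$ in absolute value.

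The other factors are at most
\[
 \prod_{i\in N}|W_i(v_i)|\prod_{i\in I'\setminus I''}\bigl(1+\Delta_{F_{a_i}}(v_i)\bigr)
\]
in absolute value. This does not depend on $y$, $\varphi$, or $\psi$, and its mean over the supports is at most $2^t$. So each such expectation in \eqref{eq:branches} is at most $C^t\nu^{-J'/16}$.

Altogether we have the bound $C^t(\exp(-n/2)+\theta_0^t+\nu^{-J'/16})$. Choose $\theta_0$ small, and then $K(\theta)$ and $\Lambda(\theta)$ large.
\end{proof}

\section{The polynomial: proof of Theorem~\ref{thm:main}}\label{sec:poly}

Let $\gamma\in(0,1)$ be a rational constant for which Proposition~\ref{prop:pos}, with $\rho=\eps/2$, gives the lower bound $\gamma^t$. Put $J:=\lceil K(\gamma/8)\,t/\log\nu\rceil$. Since $\log\nu\ge\frac\delta2\log n$, we have $n^{kJ}\le B_1^t$ for a constant $B_1$. Set
\[
 \theta_2:=\frac{\gamma}{128B_1},\qquad J_2:=\Bigl\lceil\frac{K(\theta_2)\,t}{\log\nu}\Bigr\rceil,\qquad\Lambda:=\max\{\Lambda(\gamma/8),\Lambda(\theta_2)\}.
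\]
Let $t$ be the least even integer with $t\ge(4\Lambda)^{2/(k-2)}\ell$. Then $t=O(\ell)$ and $m/t\ge(t/\ell)^{k/2-1}\nu^{k/2}\ge2g$, so \eqref{eq:standing} holds. Both $J$ and $J_2$ are $o(t)$.

For $0\le j<J$ and $v\in\Omega^j$, define
\[
 Q_j(v;y):=\E_a\bigl[\omega(v_1,\dots,v_j,F_{a_{j+1}},\dots,F_{a_t})\,y_{a_{j+1}}\cdots y_{a_t}\bigr],
\]
and put
\begin{equation}\label{eq:p0}
 p_0(y):=(4/\gamma)^{2t}\sum_{j<J}\E_vQ_j(v;y)^2.
\end{equation}
This is a sum of squares of degree at most $2t$, with nonnegative coefficients. We work on the event of Lemma~\ref{lem:model}, and $\varphi$ denotes a $\tau$-model for $y$.

\subsection{Large optimum}

Substitute $\varphi=Y_i+\chi_i$ for $i=1,2,\dots$ in turn, and stop each branch when it has $J$ factors of $\chi$. This gives the identity
\begin{equation}\label{eq:taylor}
 P(\varphi,\dots,\varphi)=\sum_{|I|<J}\E_aP(\chi_I,Y_{[t]\setminus I})+\sum_{|I|=J}\E_aP(\chi_I,Y_{U(I)},\varphi_{D(I)}),
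\end{equation}
where $U(I):=\{i\notin I:i<\max I\}$ and $D(I):=\{i:i>\max I\}$.

By Proposition~\ref{prop:count} and Markov's inequality, with probability $1-2^{-t}$ the second sum is at most $(\gamma/2)^t$ in absolute value, for all $y$ and $\varphi$ at once.

In the first sum, expand $\chi_i=\varphi-Y_i$. By the symmetry of $\omega$, we get at most $3^t$ terms of the form $\pm\E_v[Q_j(v;y)\prod_{i\le j}\varphi(v_i)]$ with $j<J$. By Cauchy--Schwarz, each is at most $(\gamma/4)^t\sqrt{p_0(y)}$.

If $\opt(y)\ge\eps$, then $\varphi$ satisfies the hypothesis of Proposition~\ref{prop:pos}, because $v\mapsto x^v$ is a product test. Thus
\[
 \gamma^t\le(3\gamma/4)^t\sqrt{p_0(y)}+(\gamma/2)^t,
\]
and $p_0(y)\ge1$.

\subsection{Small optimum}

Suppose $\opt(y)\le\eps'$. We have
\[
 Q_j(v;y)=n^{kj}\,\E_aP(\1_{\{v_1\}},\dots,\1_{\{v_j\}},Y_{j+1},\dots,Y_t).
\]
Now expand in the other direction. Substitute $Y_i=\varphi-\chi_i$ for $i>j$, and stop each branch at $J_2$ factors of $\chi$. The indicators are bounded functions, so Proposition~\ref{prop:count} applies to the stopped terms. There are at most $t2^t$ patterns of such terms. With probability $1-o(1)$, their sum is at most $(8\theta_2)^t$ in absolute value, for all $j$, $v$, $y$, and $\varphi$.

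Every other term has $\varphi$ at all but $o(t)$ nodes. By the symmetry of $\omega$, we may replace these copies of $\varphi$ by the average $\varphi^\circ$ of $\varphi$ over permutations of its $k$ entries.

For $x\in\{\pm1\}^n$ we have $|\E_v\varphi(v)x^v|\le\eps'+\tau$. Independent rounding extends this to $x\in[-1,1]^n$, with an extra error $O(1/n)$. Polarization then gives $|\ip{\varphi^\circ}u|\le C\eps'$ for all product tests $u$.

In each good wiring, \eqref{eq:scatter} gives a scattered set of at least $t/(7k^2)$ nodes that hold $\varphi^\circ$. Fix the labels of the edges that do not meet this set. Since $|\chi_i|\le2n^k$, the term is at most $(2n^k)^{J_2}(C\eps')^{t/(7k^2)}$ in absolute value.

There are at most $2^t$ such terms, and $(2n^k)^{J_2}=2^{O(t)}$ with a constant independent of $\eps'$. So we can fix $\eps'>0$ for which their sum is at most $(8\theta_2)^t$. Then $|Q_j(v;y)|\le2(8\theta_2B_1)^t=2(\gamma/16)^t$, and
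\[
 p_0(y)\le4J\cdot16^{-t}\le2^{-\ell-1}.
\]

\subsection{Sparsity, error, and construction}

Let $\1$ be the all-ones sign vector. The coefficients of $p_0$ sum to $p_0(\1)$. The mean of $\E_vQ_j(v;\1)$ over the supports is $\E\omega\le1$. So with probability $1-o(1)$, we have $\E_vQ_j(v;\1)\le2^t$ for all $j<J$. Since $Q_j(v;\1)\ge0$,
\[
 \E_vQ_j(v;\1)^2\le n^{kj}\bigl(\E_vQ_j(v;\1)\bigr)^2\le(4B_1)^t.
\]
Hence $p_0(\1)=2^{O(\ell)}$.

We sparsify by sampling, as in~\cite{BS}. Draw $O(4^\ell p_0(\1)^2m)$ monomials independently, with probabilities proportional to their coefficients. Let $p_1$ be $p_0(\1)$ times their average. By Hoeffding's inequality and a union bound over the cube, $|p_1-p_0|\le2^{-\ell-2}$ everywhere, with probability $1-2^{-m}$.

Then $p:=p_1+2^{-\ell-2}$ is an $\eps$-refuter with properties (1) and (2). A uniform $y$ has $\opt(y)>\eps'$ with probability at most $2^{n+1}\exp(-\eps'^2m/2)\le\exp(-n)$. Together with $p\le2^{C_0\ell}$ and $\ell=o(n)$, this gives (3).

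Finally, $\omega$ can be evaluated in time $t^{O(t)}$, by enumerating wirings and testing (G1) and (G2) directly. So \eqref{eq:p0} can be expanded in time $m^{O(\ell)}$. \qed

\section{The matching lower bound, and consequences}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By~\cite[Lemma~11.4]{SH}, $s$ independent uniform $k$-sets form an even cover with probability at most $(2ks/n)^{ks/2}$. So the expected number of even covers of size $s$ is at most $(C(s/\ell)^{k/2-1})^s$. For small $c$, the sum over $1\le s\le c\ell$ tends to zero. Assume that there is no even cover of size at most $c\ell$.

Plant a uniform assignment with independent noise of bias $\rho:=(1+\eps)/2$. Then $\opt(y)\ge\eps$ with probability $1-o(1)$, so a refuter $p$ has planted mean at least $1-o(1)$.

A nonconstant monomial $\prod_{a\in A}y_a$ has planted mean $\rho^{|A|}$ if $A$ is an even cover, and zero otherwise. As $p\ge0$, each of its coefficients is at most $\E_yp\le1/2$ in absolute value. Therefore $p$ contains at least $(1-o(1))\rho^{-c\ell}$ monomials that are even covers. Each has degree more than $c\ell$.
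\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prep}]
For $k$XOR, evaluate $p$, and note that $m=2^{O(\ell)}$.

For a predicate, expand it in characters, as in~\cite[Section~13]{SH}. Each nonconstant character gives an XOR instance of arity $j\le k$ with uniform supports, and with uniform signs when the literals are uniform. It suffices to certify advantage $2^{-k}\eps$ for each. For $j\ge3$, use Theorem~\ref{thm:main} and $m\ge\mathsf D_{j,\ell}$. For $j=2$, use the polynomial-time certificate of~\cite[Theorem~2.5]{SH}, which needs only $m\ge C_{\eps}n$. For $j=1$, compute the optimum directly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
By Theorem~\ref{thm:main}(1), the mean of $p$ under such a distribution is within $2^{-\ell}$ of its uniform mean. Apply Theorem~\ref{thm:main}(3) and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:covers}]
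Suppose that a set $U$ of at least $\eps m$ clauses contains no even cover of size at most $C_0\ell$. Draw $x$ uniformly, put $y_a:=x^{F_a}$ for $a\in U$, and draw the other signs uniformly. This distribution is $C_0\ell$-wise uniform. The clauses outside $U$ contribute a symmetric random variable to $V_y(x)$, so $V_y(x)\ge\eps$ with probability at least $1/2$. This contradicts Corollary~\ref{cor:indep}.
\end{proof}

\section{Discussion and open problems}

\paragraph{Dependence on the advantage.}
Our constants grow quickly as $\eps\to0$, and $\eps'$ is much smaller than $\eps$. We do not know whether degree $O(\ell)$ suffices on the curve $m\asymp\eps^{-2}\Dkl$ attained by the Kikuchi certificate.

\paragraph{Short proofs of soundness.}
The soundness of $p$ comes from the contraction principle, and we have no short certificate for it. Is there a sum-of-squares strong refutation with $2^{O(\ell)}$ monomials, of any degree? A negative answer would separate the cost of evaluating a refuter from the cost of proving it sound.

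\paragraph{Arbitrary hypergraphs.}
Randomness of the supports enters every part of the counting lemma. An analogue of Theorem~\ref{thm:main} for all hypergraphs would improve the hypergraph Moore bound from $O(\ell\log n)$ to $O(\ell)$ in the range \eqref{eq:range}.

\begin{thebibliography}{99}\small
\bibitem{SH} A.~Schmidhuber and M.~B.~Hastings, \emph{The Kikuchi hierarchy is sharp for $k$XOR}, arXiv:2607.29672 (2026).
\bibitem{ZRL} Z.~Zhu, J.~Ren, and Q.~Liu, \emph{The sum-of-squares degree of random $k$-XOR}, arXiv:2612.32897 (2026).
\bibitem{AOW} S.~R.~Allen, R.~O'Donnell, and D.~Witmer, \emph{How to refute a random CSP}, FOCS 2015.
\bibitem{RRS} P.~Raghavendra, S.~Rao, and T.~Schramm, \emph{Strongly refuting random CSPs below the spectral threshold}, STOC 2017.
\bibitem{WEM} A.~S.~Wein, A.~El~Alaoui, and C.~Moore, \emph{The Kikuchi hierarchy and tensor PCA}, FOCS 2019.
\bibitem{Hastings} M.~B.~Hastings, \emph{Classical and quantum algorithms for tensor principal component analysis}, Quantum 4 (2020), 237.
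\bibitem{GKM} V.~Guruswami, P.~K.~Kothari, and P.~Manohar, \emph{Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random}, STOC 2022.
\bibitem{HKM} J.-T.~Hsieh, P.~K.~Kothari, and S.~Mohanty, \emph{A simple and sharper proof of the hypergraph Moore bound}, SODA 2023.
\bibitem{GLY} V.~Guruswami, X.~Lyu, and W.~Yuan, \emph{Cell-probe lower bounds via semi-random CSP refutation: simplified and the odd-locality case}, arXiv:2507.22265 (2025).
\bibitem{KLM} P.~K.~Kothari, A.~D.~Lin, and P.~Manohar, \emph{Strongly refuting semirandom linear systems in subexponential time}, arXiv:2609.30052 (2026).
\bibitem{FKO} U.~Feige, J.~H.~Kim, and E.~Ofek, \emph{Witnesses for non-satisfiability of dense random 3CNF formulas}, FOCS 2006.
\bibitem{FJ} U.~Feige and S.~Jozeph, \emph{Universal factor graphs}, ICALP 2012; arXiv:1204.6484.
\bibitem{KVWX} P.~K.~Kothari, S.~S.~Vempala, A.~S.~Wein, and J.~Xu, \emph{Is planted coloring easier than planted clique?}, COLT 2023.
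\bibitem{KMW} D.~Kunisky, C.~Moore, and A.~S.~Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, FOCS 2024.
\bibitem{Mao} S.~Mao, \emph{Near optimal algorithms for noisy $k$-XOR under low-degree heuristic}, arXiv:2604.10457 (2026).
\bibitem{SHmoore} A.~Schmidhuber and M.~B.~Hastings, \emph{A spectral proof of the hypergraph Moore bound}, arXiv:2607.26028 (2026).
\bibitem{BKNPRW} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, \emph{The hypergraph Moore bound}, arXiv:2607.14068 (2026).
\bibitem{CG} D.~Conlon and W.~T.~Gowers, \emph{Combinatorial theorems in sparse random sets}, Ann.\ of Math.\ 184 (2016).
\bibitem{Schacht} M.~Schacht, \emph{Extremal results for random discrete structures}, Ann.\ of Math.\ 184 (2016).
\bibitem{Gowers} W.~T.~Gowers, \emph{Decompositions, approximate structure, transference, and the Hahn--Banach theorem}, Bull.\ London Math.\ Soc.\ 42 (2010).
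\bibitem{RTTV} O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan, \emph{Dense subsets of pseudorandom sets}, FOCS 2008.
\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Sampling from large matrices: an approach through geometric functional analysis}, J.\ ACM 54 (2007).
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{HP} U.~Haagerup and G.~Pisier, \emph{Bounded linear operators between $C^*$-algebras}, Duke Math.\ J.\ 71 (1993).
\bibitem{BLNvH} A.~S.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel, \emph{Matrix chaos inequalities and chaos of combinatorial type}, STOC 2025.
\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{BS} J.~Bruck and R.~Smolensky, \emph{Polynomial threshold functions, $AC^0$ functions, and spectral norms}, SIAM J.\ Comput.\ 21 (1992).
\end{thebibliography}
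\end{document}
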